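\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\avg}{avg}
\newcommand{\bF}{\mathbf F}
\newcommand{\bM}{\mathbf M}

\title{A FETI-DP method for a DG discretization of elliptic problems\\ on meshes satisfying only the maximum angle condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar elliptic problem in two or three dimensions is discretized by a symmetric interior penalty discontinuous Galerkin (DG) method of fixed degree. The domain is a geometrically conforming union of polygonal or polyhedral subdomains $\Omega_i$ of diameter $H_i$, and the coefficient is constant on each of them. Every subdomain carries its own simplicial mesh, of which only the maximum angle condition is required. Aspect ratios, size ratios of neighboring elements and the number of elements at a vertex are unrestricted, and the meshes need not match across the interfaces. The penalty is increased, by an explicit rule, on facets of long elements that lie close to the wire basket. For this discretization, a FETI-DP method with two primal averages per face and a scaling of deluxe type is shown to have condition number at most $C(1+\max_i\log(H_i/h_i))^2$, where $h_i$ is the smallest distance from the barycenter of an element to the wire basket of $\Omega_i$. The constant depends only on the angle bound, the degree, the penalty parameter and the shapes of the subdomains. The choice of the penalty matters. For each of the two usual penalties for anisotropic meshes, an example with right triangles gives a largest eigenvalue of at least $cH/h$ for every scaling that acts face by face.
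\end{abstract}

\section{Introduction}

This paper concerns iterative substructuring for second order elliptic equations with large coefficient jumps, discretized on anisotropic meshes. The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is divided in a geometrically conforming way into polygons or polyhedra $\Omega_i$, and the coefficient is constant on each $\Omega_i$. The equation is approximated by a symmetric interior penalty DG method \cite{Arnold}. Finite element interpolation has long been known to need only the maximum angle condition \cite{BA,Jamet,Krizek}, while the standard theory of substructuring \cite{TW} needs shape regular elements. Our goal is to obtain the usual bound $C(1+\log(H/h))^2$ under the maximum angle condition alone, for a suitably chosen penalty and scaling.

The starting point is the work of Dryja, Galvis and Sarkis \cite{DGS13,DGS14}. They attach to each subdomain a copy of the traces of its neighbors and enforce continuity with a double layer of Lagrange multipliers. In \cite{DGS14} they prove the squared logarithmic bound for linear DG elements in the plane, on matching meshes that are shape regular and quasiuniform in each subdomain. They take care to allow several elements at a subdomain corner, although shape regularity still bounds their number. Related analyses of DG methods are given in \cite{DD,CPP,BPS,DGS15}. The theory has been extended to irregular subdomains in the plane \cite{KRW} and to hybrid methods on regular quasiuniform polytopal meshes \cite{BDMT}. Anisotropic coefficients on shape regular meshes are treated with spectral coarse spaces in \cite{FLS}. The closest results on anisotropic meshes are those of Toselli and Vasseur \cite{TV2,TV3}. Their bounds for Neumann--Neumann and FETI methods are independent of the aspect ratio and explicit in the degree. They concern conforming elements on boundary layer meshes that are geometrically refined and have a tensor product structure. We know of no such bound for general unstructured anisotropic meshes.

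On general meshes there are two real obstructions. If the penalty on a facet is determined by the thinner of the two adjacent elements, thin elements can form a path of very high conductance between two faces of a subdomain. A function then cannot be cut off between these faces at moderate cost. If the penalty is determined by the thicker element, a group of small elements at a corner can be almost insulated by the long elements around it. In Section~\ref{sec:ex} both effects appear on one mesh with $18$ right triangles per subdomain. Each produces an eigenvalue of size at least $cH/h$, for every scaling that acts face by face. The first effect applies to the algorithm of \cite{DGS14}.

The freedom to choose the penalty lets a DG method avoid both effects. The method is as follows. We use the penalty determined by the thicker element, with weighted flux averages as in \cite{Dryja,ESZ,DG}. In that penalty we replace the height of an element over a facet by the distance from the facet to the wire basket, regularized at the scale $h_i$, whenever this distance is smaller. We keep the extended subdomains and the double layer of multipliers of \cite{DGS13,DGS14}, and we take the two averages over each face as primal unknowns. The jump on a face is removed by solving the DG problem on the two adjacent subdomains, with weakly imposed boundary conditions. This is a variant of deluxe scaling \cite{DW,DGS15}. We prove that the condition number is at most $C(1+\max_i\log(H_i/h_i))^2$ on all simplicial meshes with the maximum angle condition, for any fixed degree and for arbitrary jumps between subdomains. No eigenvalue problems are solved. The constant depends on the degree and on the shapes of the subdomains.

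The analysis in \cite{DGS14} transfers the problem to a conforming space on a refined mesh. We work directly in the DG space instead. The first tool is a piecewise constant cut-off function, defined through the largest distances from an element to the faces of the subdomain. The second is a Hardy inequality for DG functions at the wire basket. In three dimensions its proof uses an angular coordinate adapted to the mesh.

Section~\ref{sec:prob} states the problem and the discretization. Section~\ref{sec:ext} introduces the extended subdomains, and Section~\ref{sec:feti} the FETI-DP method and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:tools} contains the technical tools and completes the proof. Section~\ref{sec:ex} gives the lower bounds for the usual penalties. The Hardy inequality is proved in Appendix~\ref{app}.

\section{Differential and discrete problems}\label{sec:prob}

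\subsection{Differential problem}

Given $f\in L^2(\Omega)$ and constants $\rho_i>0$, we seek $u_{ex}\in H^1_0(\Omega)$ with
\begin{equation}
\sum_{i=1}^N\int_{\Omega_i}\rho_i\nabla u_{ex}\cdot\nabla v=\int_\Omega fv\qquad\text{for all }v\in H_0^1(\Omega).
\end{equation}
The $\Omega_i$ are disjoint, connected Lipschitz polygons or polyhedra of diameter $H_i$, not necessarily convex, and $\overline\Omega=\bigcup_i\overline\Omega_i$. Each $\partial\Omega_i$ is divided into finitely many closed \emph{faces}. These are segments if $d=2$ and convex polygons if $d=3$. Two faces of $\Omega_i$ are disjoint, or meet in a common vertex or (if $d=3$) a common edge. Every face either lies on $\partial\Omega$ or is a face of exactly two subdomains. In the latter case we call it an \emph{interface face}.

The \emph{ridges} of $\Omega_i$ are the endpoints of its faces if $d=2$, and the closed edges of its faces if $d=3$. Their union is the \emph{wire basket} $\Sigma_i$. The \emph{vertices} of $\Omega_i$ are those of its faces. We write $\|\cdot\|_S$ for the norm of $L^2(S)$ and $\avg_S$ for the mean value over $S$.

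\subsection{Discrete problem}

Let $\mathcal T_i$ be a conforming simplicial mesh of $\Omega_i$. The $(d-1)$-dimensional sides of its elements are called \emph{facets}, and every face of $\Omega_i$ is assumed to be a union of facets. The meshes of different subdomains are unrelated. Our only assumption on the elements is that there is a constant $\gamma$ such that, for every element $K$ and every affine function $q$,
\begin{equation}\label{mac}
|\nabla q|\le\gamma\max\Big\{\frac{|q(a)-q(b)|}{|a-b|}:\ a\ne b\text{ vertices of }K\Big\}.
\end{equation}
This is Jamet's form \cite{Jamet} of the maximum angle condition. It is equivalent to keeping all angles of the triangles, or all face and dihedral angles of the tetrahedra, away from $\pi$; see \cite{Krizek,Rand}.

Let $x_S$ denote the barycenter of a simplex $S$. For $K\in\mathcal T_i$ and a facet $e$ of $K$, let $h_{K,e}=d|K|/|e|$ be the height of $K$ over $e$. Put
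\begin{equation}\label{lengths}
h_i:=\min_{K\in\mathcal T_i}\dist(x_K,\Sigma_i),\qquad r_e:=\dist(x_e,\Sigma_i)+h_i,\qquad \ell_{K,e}:=\min\{h_{K,e},r_e\}.
\end{equation}
Almost every point of $e$ lies either on $\partial\Omega$ or on a facet $e'$ of a second element $K'$, which may belong to another subdomain. At such a point we set, respectively,
\begin{equation}\label{mu}
\mu:=\frac{\rho_K}{\ell_{K,e}},\qquad\text{or}\qquad \mu:=\Big(\frac{\ell_{K,e}}{\rho_K}+\frac{\ell_{K',e'}}{\rho_{K'}}\Big)^{-1},
\end{equation}
where $\rho_K$ is the coefficient on $K$. We also put $\omega_K:=\mu\,\ell_{K,e}$ on $e$. In all cases
\begin{equation}\label{muone}
\mu\le\rho_K/\ell_{K,e}\quad\text{on }e.
\end{equation}

Fix a degree $p\ge1$. Let $X_i$ be the space of discontinuous piecewise polynomials of degree at most $p$ on $\mathcal T_i$, and let $X=\prod_iX_i$. On $\partial K$ write $[u]_K=u|_K-u^{\rm ext}$, where $u^{\rm ext}$ is the trace from outside $K$, and $u^{\rm ext}=0$ on $\partial\Omega$. With $\partial_n$ the outward normal derivative taken from inside $K$, define
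\begin{equation}\label{ai}
a_i'(u,v):=\sum_{K\in\mathcal T_i}\Big(\int_K\rho_i\nabla u\cdot\nabla v-\int_{\partial K}\omega_K\big(\partial_nu\,[v]_K+\partial_nv\,[u]_K\big)+\frac\delta2\int_{\partial K}\mu\,[u]_K[v]_K\Big).
\end{equation}
The discrete problem is to find $u^*\in X$ with
\begin{equation}\label{disc}
\sum_{i=1}^Na_i'(u^*,v)=\int_\Omega fv\qquad\text{for all }v\in X.
\end{equation}
Since $\omega_K/\rho_K+\omega_{K'}/\rho_{K'}=1$, this is a consistent symmetric interior penalty method with weighted averages. Its only unusual feature is that $\ell_{K,e}$ appears in place of $h_{K,e}$. The associated local seminorm is
\begin{equation}\label{semi}
|u|_i^2:=\sum_{K\in\mathcal T_i}\Big(\rho_i\|\nabla u\|_K^2+\int_{\partial K}\mu\,[u]_K^2\Big).
\end{equation}

From now on, $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that $A\lesssim B\lesssim A$. The constant may depend on $d$, $p$, $\gamma$, $\delta$ and the \emph{shapes} of the subdomains, that is, the rescaled polytopes $\Omega_i/H_i$ with their faces. The shapes enter through the maximum over $i$ of a number determined by the shape of $\Omega_i$. Thus there is no dependence on $N$ if, for instance, the shapes come from a fixed finite family.

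\begin{lemma}\label{lem:coer}
There is $\delta_0=\delta_0(d,p)$ such that $a_i'(u,u)\asymp|u|_i^2$ for $\delta\ge\delta_0$. This holds whatever functions are used as exterior traces $u^{\rm ext}$.
\end{lemma}
\begin{proof}
An affine map to a reference simplex gives
\begin{equation}\label{inv}
h_{K,e}\|q\|_e^2\le C(d,p)\|q\|_K^2
\end{equation}
for polynomials $q$ of degree at most $p$. By \eqref{muone}, $\omega_K^2/\mu\le\rho_ih_{K,e}$ on $e$. Hence
$\int_{\partial K}\mu^{-1}\omega_K^2|\partial_nu|^2\le C_0\rho_i\|\nabla u\|_K^2$ with $C_0=C_0(d,p)$. For $v=u$, the middle term in \eqref{ai} is therefore bounded in modulus by $\frac12\rho_i\|\nabla u\|_K^2+2C_0\int_{\partial K}\mu[u]_K^2$. Take $\delta_0=4C_0+1$.
\end{proof}

We fix $\delta\ge\delta_0$, so that \eqref{disc} has a unique solution.

\begin{remark}
The modified penalty preserves the usual error bound on matching meshes. Suppose that $u_{ex}\in W^{p+1,\infty}(\Omega_i)$ for all $i$, and let $\xi$ be its Lagrange interpolation error. Then $\xi$ has no jumps, and $\|\nabla\xi\|_{L^\infty(K)}\lesssim(\diam K)^p|u_{ex}|_{W^{p+1,\infty}(K)}$ by \cite{Jamet}. Moreover, $\int_{\partial K}\mu^{-1}\omega_K^2|\partial_n\xi|^2\lesssim\rho_K|K|\,\|\nabla\xi\|^2_{L^\infty(K)}$. Consistency and Lemma~\ref{lem:coer} now give
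\[
\sum_i|u_{ex}-u^*|_i^2\lesssim\sum_K\rho_K|K|(\diam K)^{2p}|u_{ex}|^2_{W^{p+1,\infty}(K)}.
\]
\end{remark}

\section{Extended subdomains and jump operators}\label{sec:ext}

The form $a_i'$ involves the neighbors of $\Omega_i$ only through their traces. Following \cite{DGS13,DGS14}, we give $\Omega_i$ its own copies of these traces. An element of the local space $W_i$ consists of a function $u_i\in X_i$ and, for every face $F$ that $\Omega_i$ shares with some $\Omega_j$, a \emph{copy} $u_{i,F}\in X_j|_F$. We define $a_i'$ and $|\cdot|_i$ on $W_i$ by taking $u^{\rm ext}=u_{i,F}$ on $F$. Let
\[
W:=\prod_{i=1}^NW_i,\qquad\|u\|_a^2:=\sum_{i=1}^Na_i'(u,u)\asymp\sum_{i=1}^N|u|_i^2 .
\]
For each interface face $F$ we fix an order $(i,j)$ of its two subdomains and define the two-layer jump
\begin{equation}\label{BF}
B_Fu:=\big(u_i|_F-u_{j,F},\ u_{i,F}-u_j|_F\big)\in X_i|_F\times X_j|_F .
\end{equation}
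All the jumps $B_Fu$ vanish exactly when every copy equals the trace that it represents. We identify this subspace of $W$ with $X$. On it, $\sum_ia_i'$ is the form in \eqref{disc}.

\section{FETI-DP with face constraints}\label{sec:feti}

\begin{definition}[The space $\widetilde W$]
Let $U_F$ consist of the pairs in $X_i|_F\times X_j|_F$ whose two components have mean zero on $F$. Let $U=\prod_FU_F$, the product being over the interface faces. Then $\widetilde W$ is the space of all $u\in W$ with $B_Fu\in U_F$ for every interface face $F$.
\end{definition}

The operator $B=(B_F)_F$ maps $\widetilde W$ onto $U$, since any jump can be produced with the copies alone. Let $\widetilde A$ be the matrix of $\sum_ia_i'$ on $\widetilde W$. It is positive definite. Indeed, if $\|u\|_a=0$, then $u_i$ and all copies $u_{i,F}$ equal one constant $c_i$. This constant is zero if $\Omega_i$ has a face on $\partial\Omega$, and the constraints give $c_i=c_j$ across every interface face.

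Problem \eqref{disc} is equivalent to minimizing $\frac12\|u\|_a^2-\langle\tilde f,u\rangle$ over $\widetilde W$ subject to $Bu=0$, where $\langle\tilde f,u\rangle=\sum_i\int_{\Omega_i}fu_i$. With multipliers $\lambda\in U'$ it becomes
\begin{equation}
\bF\lambda^*=B\widetilde A^{-1}\tilde f,\qquad\bF:=B\widetilde A^{-1}B^T,\qquad u^*=\widetilde A^{-1}(\tilde f-B^T\lambda^*).
\end{equation}
As usual, $\widetilde A^{-1}$ is applied by independent subdomain solves and a coarse solve. The coarse problem has two unknowns per interface face.

\subsection{The preconditioner}

For an interface face $F$ of $\Omega_i$ and $\Omega_j$, let
\[
V_F:=\{v\in\widetilde W:\ v_k=0\text{ in }X_k\text{ for }k\ne i,j,\quad B_Gv=0\text{ for all interface faces }G\ne F\}.
\]
We define the scaling $D_F:U_F\to V_F$ by
\begin{equation}\label{DF}
D_Fg:=\operatorname{argmin}\{\|v\|_a:\ v\in V_F,\ B_Fv=g\}.
\end{equation}
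The kernel of $B_F$ in $V_F$ is $X_i\times X_j$. So $D_F$ is applied by one solve with the principal submatrix of the DG matrix that belongs to $\Omega_i\cup\Omega_j$. On the outer faces of this pair, the zero boundary values are imposed only through the penalty. We put
\begin{equation}\label{M}
B_D^Tg:=\sum_FD_Fg_F,\qquad P:=B_D^TB,\qquad\bM^{-1}:=B_D\widetilde AB_D^T .
\end{equation}
By construction $BB_D^T=I$. Throughout, $\log\frac Hh:=\max_i\log\frac{H_i}{h_i}$, with $h_i$ from \eqref{lengths}.

\begin{theorem}\label{thm:main}
Let $d=2$ or $3$, let the subdomains be as in Section~\ref{sec:prob}, and let the meshes satisfy \eqref{mac}. For the discretization \eqref{lengths}--\eqref{disc} with $\delta\ge\delta_0$ and the scaling \eqref{DF},
\begin{equation}\label{main}
\langle\bM\lambda,\lambda\rangle\le\langle\bF\lambda,\lambda\rangle\le C\Big(1+\log\frac Hh\Big)^2\langle\bM\lambda,\lambda\rangle\qquad\text{for all }\lambda\in U'.
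\end{equation}
The constant $C$ depends only on $p$, $\gamma$, $\delta$ and the shapes of the subdomains.
\end{theorem}

\begin{proof}
The algebraic part is standard \cite{TW,MS}. For $g\in U$,
\begin{equation}\label{alg}
\langle\bF^{-1}g,g\rangle=\min\{\|u\|_a^2:\ u\in\widetilde W,\ Bu=g\},\qquad\langle\bM^{-1}g,g\rangle=\|B_D^Tg\|_a^2 .
\end{equation}
Since $BB_D^T=I$, all eigenvalues of $\bM^{-1}\bF$ are at least one, and the largest equals $\|P\|_a^2$. A function in $V_F$ has nonzero components only in $W_i$, in $W_j$ and in the spaces $W_k$ of their neighbors. Each $W_k$ is thus involved for a bounded number of faces $F$, and
\[
\|Pu\|_a^2\lesssim\sum_F\|D_FB_Fu\|_a^2 .
\]
By the minimum property \eqref{DF} and Lemma~\ref{lem:key} below, the right side is at most $C(1+\log\frac Hh)^2\|u\|_a^2$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $u\in\widetilde W$ and let $F$ be a common face of $\Omega_i$ and $\Omega_j$. There is $v\in V_F$ with $B_Fv=B_Fu$ and
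\[
\sum_{k=1}^N|v|_k^2\lesssim\Big(1+\log\frac Hh\Big)^2\big(|u|_i^2+|u|_j^2\big).
\]
\end{lemma}

This lemma is proved at the end of Section~\ref{sec:tools}. It also gives a bound for the unmodified weighted method, whose penalty makes no reference to the wire basket.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, use $h_{K,e}$ instead of $\ell_{K,e}$ in $\mu$ and $\omega_K$. Then \eqref{main} holds with $C\Lambda$ in place of $C$, where $\Lambda:=\max_{K,e}h_{K,e}/\ell_{K,e}$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:coer} holds with the same proof. The new penalty weight lies between $\mu/\Lambda$ and $\mu$. Hence Lemma~\ref{lem:key} holds for the new seminorms with an additional factor $\Lambda$.
\end{proof}

\begin{remark}
We always have $h_i\ge\min_{K,e}h_{K,e}/(d+1)$, but $h_i$ can be much larger. By Lemma~\ref{lem:geo}(c) below, for $d=2$ it is at least a constant times the smallest \emph{diameter} of an element. For $d=3$ it is at least a constant times the smallest radius of a cylinder that contains an element. The same lemma shows that $\Lambda\lesssim1$ on shape regular meshes, graded or not. It also gives $\Lambda\lesssim1$ on planar meshes whose elements have comparable diameters within each subdomain, however thin they are.
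\end{remark}

\section{Cut-off functions and a Hardy inequality}\label{sec:tools}

Until the proof of Lemma~\ref{lem:key} we work in a single subdomain $\Omega_i$, scaled so that $H_i=1$. We write $h=h_i$ and $L=1+\log(1/h)$. For a closed set $S$ let $t_S=\dist(\cdot,S)$. This function is $1$-Lipschitz, and it is convex if $S$ is convex. The continuous piecewise linear nodal interpolant on $\mathcal T_i$ is denoted by $I$.

For two different faces $F$ and $G$ of $\Omega_i$,
\begin{equation}\label{hoff}
t_F+t_G\gtrsim t_{F\cap G}\quad\text{if }F\cap G\ne\emptyset,\qquad t_F+t_G\gtrsim1\quad\text{otherwise}.
\end{equation}
The first inequality holds for any two intersecting convex polytopes \cite{Hoffman}. If $R$ is a ridge or a vertex of $\Omega_i$, then $R\subset\Sigma_i$. So for every facet $e$ of an element $K$, \eqref{lengths} gives
\begin{equation}\label{star}
r_e\le h+\max_et_R\le2\max_Kt_R .
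\end{equation}

\begin{lemma}\label{lem:geo}
Let $e$ be a facet of $K\in\mathcal T_i$.
\begin{itemize}
\item[(a)] Every point of $K$ is within distance $\gamma h_{K,e}$ of $e$.
\item[(b)] Inequality \eqref{mac} holds on $e$, with the tangential gradient $\nabla_eq$ and the vertices of $e$.
\item[(c)] Let $R$ be a ridge or a vertex of $\Omega_i$. Then $\max_St_R\lesssim t_R(x_S)$ for $S=K$ and $S=e$. For every nonincreasing function $g\ge0$,
\begin{equation}\label{avg}
\avg_eg(t_R)\lesssim\frac1{\max_et_R}\int_0^1g(y)\,dy .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a$ be the vertex opposite to $e$. Its barycentric coordinate has a gradient of length $1/h_{K,e}$. By \eqref{mac}, some vertex $b$ of $e$ satisfies $|a-b|\le\gamma h_{K,e}$. Now use the convexity of $t_e$.

(b) A real function on the vertices of $e$ can be extended to $a$ without increasing its Lipschitz constant. Apply \eqref{mac} to the affine function with these vertex values.

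(c) By \eqref{mac}, $|\nabla It_R|\le\gamma$. Also $It_R=0$ on $R$, because $R$ is a mesh vertex or a union of mesh edges. Any two points of the closure of a Lipschitz domain are joined in that closure by a path of length comparable to their distance. Hence $It_R\lesssim t_R$. The convex function $t_R$ attains its maximum $m$ over $S$ at a vertex. If $b$ is the barycentric coordinate of that vertex, then $t_R\ge c\,bm$ on $S$, with a constant $c\in(0,1]$. Evaluation at $x_S$ gives the first claim. For $S=e$, the distribution of $b$ has density at most $d-1$. So $\avg_eg(t_R)\le(d-1)\int_0^1g(cbm)\,db$, which gives \eqref{avg}.
\end{proof}

For an interior facet $e$ of $\mathcal T_i$, let $\ell_e$ be the larger of the two numbers $\ell_{K,e}$, and let $K_e$ be an element at which it is attained. Write $u_e$ for the trace of $u$ from $K_e$, and $[u]$ for the jump. For $u\in X_i$ put
\[
E(u):=\sum_K\|\nabla u\|_K^2+\sum_{e\text{ interior}}\ell_e^{-1}\|[u]\|_e^2,\qquad
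Y_K(u):=\sum_{R\text{ ridge}}\int_K\frac{u^2}{(t_R+h)^2},
\]
and $Y(u):=\sum_KY_K(u)$. On interior facets $\mu\asymp\rho_i/\ell_e$. Thus $\rho_iE(u)$ is equivalent to $|u|_i^2$ without its terms on $\partial\Omega_i$. We shall also use
\begin{equation}\label{sq}
|[u^2]|\le2|u_e|\,|[u]|+[u]^2\quad\text{on }e .
\end{equation}

\begin{lemma}\label{lem:trace}
For $u\in X_i$ and every facet $e$ of $K$, we have $\ell_{K,e}\,r_e^{-2}\,\|u|_K\|_e^2\lesssim Y_K(u)$.
\end{lemma}
\begin{proof}
Let $R$ be a ridge nearest to $x_e$, and let $a$ be the vertex opposite to $e$. By Lemma~\ref{lem:geo}(c) and (a), $t_R\lesssim r_e$ on $e$ and $t_R(a)\lesssim r_e+h_{K,e}$. Put $s_0=\ell_{K,e}/(2h_{K,e})\le\frac12$. For $x\in e$ and $0\le s\le s_0$ let $x_s=(1-s)x+sa$. By convexity,
\[
t_R(x_s)+h\lesssim r_e+s_0h_{K,e}\lesssim r_e .
\]
Since $s\mapsto u(x_s)$ is a polynomial of degree at most $p$, we have $s_0u(x)^2\lesssim\int_0^{s_0}u(x_s)^2ds$. The map $(x,s)\mapsto x_s$ has Jacobian $(1-s)^{d-1}h_{K,e}$. Integration over $e$ gives the claim.
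\end{proof}

The next proof uses functions of bounded variation, in the manner of \cite{DPE}.

\begin{lemma}\label{lem:poin}
For $u\in X_i$ and every face $F$ of $\Omega_i$, we have $\|u\|_{\Omega_i}^2\lesssim E(u)+(\avg_Fu)^2$.
\end{lemma}
\begin{proof}
Let $|Dw|$ denote the total variation of $w$ in $\Omega_i$. On a bounded Lipschitz domain, the Poincar\'e, trace and Sobolev inequalities for $BV$ \cite[Chapter~3]{AFP} give
\[
\|w\|_{L^1}\lesssim|Dw|+|\avg_Fw|,\qquad\|w\|_{L^{d/(d-1)}}\lesssim|Dw|+\|w\|_{L^1}.
\]
Since $\sum_e\ell_e|e|\lesssim|\Omega_i|$, the Cauchy--Schwarz inequality gives $|Du|\lesssim E(u)^{1/2}$. From \eqref{sq}, \eqref{inv} and $\ell_e\le1$ we get $|D(u^2)|\lesssim\|u\|_{\Omega_i}^2+E(u)$. Therefore
\[
\|u\|_{L^1}^2\lesssim E(u)+(\avg_Fu)^2,\qquad\|u\|_{L^{2d/(d-1)}}^2\lesssim\|u\|_{\Omega_i}^2+E(u).
\]
Insert these into the interpolation inequality $\|u\|_{\Omega_i}^2\le\epsilon\|u\|_{L^{2d/(d-1)}}^2+C_\epsilon\|u\|_{L^1}^2$ and take $\epsilon$ small.
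\end{proof}

\begin{lemma}[Hardy inequality]\label{lem:hardy}
For $u\in X_i$, we have $Y(u)\lesssim L^2E(u)+L\|u\|_{\Omega_i}^2$.
\end{lemma}

The proof is in Appendix~\ref{app}. We can now prove a substitute for the classical edge and face lemmas \cite[Section~4.6]{TW}.

\begin{lemma}\label{lem:face}
Let $F$ be a face of $\Omega_i$, with indicator function $1_F$. For every $u\in X_i$ there is $w\in X_i$ with
\begin{equation}\label{face}
E(w)+\sum_{e\subset\partial\Omega_i}\ell_{K,e}^{-1}\|w-1_Fu\|_e^2\lesssim L^2E(u)+L(\avg_Fu)^2 .
\end{equation}
Here $K$ is the element of $\mathcal T_i$ that contains $e$.
\end{lemma}
\begin{proof}
For an element or a facet $S$ define
\[
m(S):=\max_St_F,\qquad m'(S):=\min_{G\ne F}\max_St_G,\qquad\theta_S:=\frac{m'(S)}{m(S)+m'(S)}\in[0,1],
\]
where $G$ runs over the faces of $\Omega_i$. The denominator is positive because no facet lies in two faces. On $\partial\Omega_i$ we have $\theta_e=1$ if $e\subset F$, and $\theta_e=0$ otherwise.

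Let $e$ be a facet of $K$. By Lemma~\ref{lem:geo}(a), both $|m(K)-m(e)|$ and $|m'(K)-m'(e)|$ are at most $\gamma h_{K,e}$. By \eqref{hoff}, \eqref{star} and $r_e\le2$, we have $m(K)+m'(K)\gtrsim r_e$. The identity
\[
\theta_K-\theta_e=\frac{(1-\theta_e)\,(m'(K)-m'(e))-\theta_e\,(m(K)-m(e))}{m(K)+m'(K)}
\]
then yields
\begin{equation}\label{dtheta}
|\theta_K-\theta_e|\lesssim\min\{1,h_{K,e}/r_e\}=\ell_{K,e}/r_e .
\end{equation}

Set $w=\theta_Ku$ on each $K$. Then $|\nabla w|\le|\nabla u|$. On an interior facet, \eqref{dtheta} applied to both adjacent elements gives $|[w]|\lesssim|[u]|+(\ell_e/r_e)|u_e|$. By Lemma~\ref{lem:trace},
\[
\ell_e^{-1}\|[w]\|_e^2\lesssim\ell_e^{-1}\|[u]\|_e^2+Y_{K_e}(u).
\]
On a boundary facet $w-1_Fu=(\theta_K-\theta_e)u$, and in the same way $\ell_{K,e}^{-1}\|w-1_Fu\|_e^2\lesssim Y_K(u)$. The left side of \eqref{face} is therefore bounded by $C(E(u)+Y(u))$. Lemmas~\ref{lem:hardy} and \ref{lem:poin} finish the proof.
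\end{proof}

For a subdomain of diameter $H_i$, the last term of \eqref{face} acquires the factor $H_i^{d-2}$. We write $E_k$ for the functional $E$ on $\Omega_k$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let now $L=1+\log\frac Hh$. The statement does not depend on the order of $i$ and $j$, so assume $\rho_i\le\rho_j$. For $k=i,j$ put $y_k=u_k-\avg_Fu_j$, and let $w_k\in X_k$ be the function that Lemma~\ref{lem:face} associates with $y_k$ and $F$.

Define $v$ by $v_i=w_i$, $v_j=w_j$ and $v_k=0$ otherwise. On every interface face other than $F$, let the copies equal the traces that they represent. On $F$ let
\[
v_{j,F}=w_i-(u_i-u_{j,F}),\qquad v_{i,F}=w_j+(u_{i,F}-u_j).
\]
Then $B_Fv=B_Fu$ and $v\in V_F$. Since $y_i-y_j=u_i-u_j$, the two differences penalized on $F$ are
\begin{align*}
v_i-v_{i,F}&=(w_i-y_i)-(w_j-y_j)+(u_i-u_{i,F}),\\
v_j-v_{j,F}&=(w_j-y_j)-(w_i-y_i)+(u_j-u_{j,F}).
\end{align*}
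On the other faces, the penalized differences are $0$, $\pm w_i$, $\pm w_j$ or $\pm(w_i-w_j)$. For each term containing $w_k$ we bound $\mu$ by \eqref{muone} from the side of $\Omega_k$. Lemma~\ref{lem:face} and $\avg_Fy_j=0$ then give
\[
\sum_k|v|_k^2\lesssim|u|_i^2+|u|_j^2+L^2\big(\rho_iE_i(u_i)+\rho_jE_j(u_j)\big)+L\rho_iH_i^{d-2}(\avg_Fy_i)^2 .
\]
We have $\rho_kE_k(u_k)\lesssim|u|_k^2$, so only the last term remains. The primal constraint gives $\avg_Fy_i=\avg_F(u_i-u_{i,F})$. Furthermore, $|F|\asymp H_i^{d-1}\asymp H_j^{d-1}$, and by \eqref{mu}
\[
\int_F\mu^{-1}\le d\Big(\frac{|\Omega_i|}{\rho_i}+\frac{|\Omega_j|}{\rho_j}\Big)\lesssim\frac{H_i^d}{\rho_i}.
\]
Hence
\[
\rho_iH_i^{d-2}(\avg_Fy_i)^2\le\frac{\rho_iH_i^{d-2}}{|F|^2}\int_F\mu^{-1}\int_F\mu\,(u_i-u_{i,F})^2\lesssim|u|_i^2 .\qedhere
\]
\end{proof}

\section{Lower bounds for the usual penalties}\label{sec:ex}

Let $d=2$, $p=1$ and $\rho\equiv1$. Divide $\Omega=(-1,1)^2$ into its four quadrants $\Omega_1,\dots,\Omega_4$, numbered counterclockwise from $\Omega_1=(0,1)^2$. For $0<\varepsilon\le\frac14$, cut $\Omega_1$ by the lines on which $x$ or $y$ equals $\varepsilon$ or $\frac12$. Split each of the nine rectangles by its diagonal of negative slope. The other quadrants are meshed by reflection. All triangles are right triangles, so \eqref{mac} holds with $\gamma=\sqrt2$, and $H_i/h_i\asymp1/\varepsilon$. Theorem~\ref{thm:main} gives the bound $C\log^2(1/\varepsilon)$ for the penalty \eqref{mu}.

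We compare this with the two usual choices on a facet $e$ shared by $K$ and $K'$:
\[
\text{(a)}\quad\mu=\frac1{h_{K,e}+h_{K',e}},\ \ \omega_K=\mu h_{K,e};\qquad\qquad
\text{(b)}\quad\mu=\frac1{h_{K,e}}+\frac1{h_{K',e}},\ \ \omega_K=\frac12 .
\]
On $\partial\Omega$ both use $\mu=1/h_{K,e}$ and $\omega_K=1$. Choice (a) is the method of Corollary~\ref{cor}. Choice (b) is the classical method with arithmetic averages, with its penalty scaled for anisotropic elements. In both cases $\omega_K^2/\mu\le h_{K,e}$, so Lemma~\ref{lem:coer} holds.

We say that a scaling \emph{acts face by face} if it is given by linear maps $D_F:U_F\to V_F$ with $B_FD_F=I$. The preconditioner is then defined by \eqref{M}. We also consider \emph{corner constraints}, which require both components of a jump in $U_F$ to vanish at the endpoints of $F$. The algorithm of \cite{DGS14} uses corner constraints. Its diagonal scaling, followed by discrete harmonic extension, acts face by face.

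\begin{theorem}\label{thm:low}
On the mesh above, with penalty {\rm(a)} or {\rm(b)} and the primal averages of Section~\ref{sec:feti}, every scaling that acts face by face gives
\[
\lambda_{\max}(\bM^{-1}\bF)\ge c/\varepsilon ,
\]
where $c>0$ depends only on $\delta$. In case {\rm(b)} this remains true if corner constraints replace the averages or are added to them. For the scaling \eqref{DF}, the condition number obeys the same lower bound.
\end{theorem}

\begin{proof}
Let $F=\{0\}\times[0,1]$ and $G=[0,1]\times\{0\}$ be the faces that $\Omega_1$ shares with $\Omega_2$ and $\Omega_4$. For $w\in X_1$, let $J(w)$ be the expression \eqref{semi} for $i=1$ without its terms on $F$ and $G$. We first find a number $\beta>0$ and a linear functional $\pi$ on the traces on $F$ such that
\begin{equation}\label{probe}
\beta\,\pi(w)^2\lesssim\int_F\mu w^2,\qquad\beta\,\pi(w)^2\lesssim J(w)+\int_G\mu w^2\qquad\text{for all }w\in X_1 .
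\end{equation}
We also find $w^*\in X_1$, whose traces on $F$ and $G$ satisfy the homogeneous primal constraints, such that
\begin{equation}\label{test}
\pi(w^*)=1,\qquad J(w^*)\lesssim\varepsilon\beta .
\end{equation}

\emph{Case (a).} Let $\beta=1$, and let $\pi(w)$ be the value at the origin of $w$ on the corner triangle. Its two legs lie on $F$ and $G$, have length $\varepsilon$, and carry $\mu\asymp1/\varepsilon$. This gives \eqref{probe}. Let $w^*=1$ on $(0,\varepsilon)^2$ and $w^*=-\varepsilon/(1-\varepsilon)$ elsewhere. Inside $\Omega_1$ this function jumps only across two facets of length $\varepsilon$, on which $\mu\asymp1$. Its penalty on $\partial\Omega$ is of order $\varepsilon^2$. So \eqref{test} holds.

\emph{Case (b).} Let $\beta=1/\varepsilon$, and let $\pi(w)$ be the value at $(0,\varepsilon)$ of the trace of $w$ on the facet $\{0\}\times[\varepsilon,\frac12]$. There $\mu\asymp1/\varepsilon$, which gives the first part of \eqref{probe}.

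For the second part, follow the nodal values of $w$ along a chain. First go from $(0,\varepsilon)$ to $(\varepsilon,\varepsilon)$ in the thin triangle next to this facet. Then go around the vertex $(\varepsilon,\varepsilon)$, across the four facets that join it to $(0,\frac12)$, $(\varepsilon,\frac12)$, $(\frac12,\varepsilon)$ and $(\frac12,0)$. Finally go from $(\varepsilon,\varepsilon)$ to $(\varepsilon,0)$ in the last thin triangle. The two thin triangles have area $\asymp\varepsilon$, and the four facets have length $\asymp1$ and carry $\mu\asymp1/\varepsilon$. So the square of each of the six increments is at most $C\varepsilon J(w)$. The square of the final value is at most $C\varepsilon\int_G\mu w^2$. This proves \eqref{probe}.

Let $g$ be continuous and piecewise linear on $[0,1]$, with the values $0$, $1$, $-\frac1{2(1-\varepsilon)}$, $0$ at $0$, $\varepsilon$, $\frac12$, $1$. Let $w^*$ be the nodal interpolant of $g(\max\{x,y\})$. Its traces on $F$ and $G$ equal $g$, which has mean zero and vanishes at both endpoints. It is continuous and vanishes on $\partial\Omega$. Its gradient is $O(1/\varepsilon)$ on $(0,\varepsilon)^2$ and $O(1)$ elsewhere. So \eqref{test} holds.

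\emph{The largest eigenvalue.} Let $u^{(1)}\in\widetilde W$ have the components $u_1=w^*$, $u_{1,F}=w^*|_F$ and $u_{1,G}=w^*|_G$, all others being zero. Let $u^{(2)}$ and $u^{(4)}$ be its mirror images in $W_2$ and $W_4$. All three have squared norm $\lesssim\varepsilon\beta$, and
\[
B_Fu^{(2)}=-B_Fu^{(1)},\qquad B_Gu^{(4)}=-B_Gu^{(1)} .
\]
Put $v=D_FB_Fu^{(1)}$ and $v'=D_GB_Gu^{(1)}$, so that $Pu^{(1)}=v+v'$. Let $Q=\|P\|_a^2\,\varepsilon\beta$, and note that $\|P\|_a\ge1$.

The function $Pu^{(2)}$ equals $-v_1$ in $X_1$, vanishes in $X_4$, and satisfies $B_GPu^{(2)}=0$. The second inequality in \eqref{probe} gives $\beta\pi(v_1)^2\lesssim Q$. The mirrored argument, applied to $Pu^{(1)}$, gives $\beta\pi(v_2)^2\lesssim Q$. The function $Pu^{(4)}$ equals $-v_1'$ in $X_1$, vanishes in $X_2$, and satisfies $B_FPu^{(4)}=0$. The first inequality in \eqref{probe} gives $\beta\pi(v_1')^2\lesssim Q$.

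Finally, $z=u^{(1)}-Pu^{(1)}$ satisfies $Bz=0$, and $z_1-z_2=w^*-v_1-v_1'+v_2$ on $F$. The first inequality in \eqref{probe} gives $\beta\pi(z_1-z_2)^2\lesssim\|z\|_a^2\lesssim Q$. Together these four estimates yield $\beta=\beta\pi(w^*)^2\lesssim Q$. Thus $\lambda_{\max}=\|P\|_a^2\gtrsim1/\varepsilon$.

\emph{The smallest eigenvalue for \eqref{DF}.} Let $q=w^*|_F$, and consider the jump that equals $(q,-q)$ on $F$ and vanishes on the other faces. Every $u$ with this jump satisfies $(u_1-u_{1,F})+(u_2-u_{2,F})=2q$ on $F$. Hence $\|u\|_a^2\gtrsim\int_F\mu q^2$. The element of $V_F$ whose only nonzero components are the two copies on $F$, both equal to $-q$, has this jump and has squared norm $\lesssim\int_F\mu q^2$. By \eqref{alg}, $\lambda_{\min}\lesssim1$.
\end{proof}

In this example $\Lambda\asymp1/\varepsilon$. So the factor $\Lambda$ in Corollary~\ref{cor} cannot be replaced by a smaller power of $\Lambda$.

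\appendix
\section{Proof of Lemma~\ref{lem:hardy}}\label{app}

We keep the scaling $H_i=1$, fix $u\in X_i$, and abbreviate
\[
Z:=Y(u)^{1/2}E(u)^{1/2}+E(u)+\|u\|_{\Omega_i}^2 .
\]
It suffices to prove that for every ridge $R$
\begin{equation}\label{goal}
\int_{\Omega_i}\frac{u^2}{(t_R+h)^2}\lesssim LZ .
\end{equation}
Indeed, summation over $R$ then gives $Y(u)\lesssim LZ$, and Young's inequality gives the lemma. As in the classical proof of Hardy's inequality, we integrate $u^2$ against the divergence of a vector field. The difficulty is to control the flux of that field through every facet.

\subsection*{Integration by parts}

Let $R$ be a ridge or a vertex. Consider a field $\Phi$ on $\Omega_i$ that is locally Lipschitz on $K\setminus\Sigma_i$ for each closed element $K$ and has bounded divergence there. Suppose that its normal component is continuous across interior facets and vanishes on $\partial\Omega_i$. We call $\Phi$ \emph{admissible with constant $A$} if, in addition,
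\begin{equation}\label{adm}
|\Phi|\lesssim\frac A{t_R+h},\qquad\avg_e|\Phi\cdot n|\lesssim\frac A{\max_et_R}\quad\text{for all interior facets }e .
\end{equation}
We claim that then
\begin{equation}\label{ibp}
\Big|\int_{\Omega_i}u^2\Div\Phi\Big|\lesssim AZ .
\end{equation}

The divergence theorem applies on each element, because $\Phi$ is bounded and $\Sigma_i$ has codimension two. It gives
\[
\Big|\int_{\Omega_i}u^2\Div\Phi\Big|\le2\sum_K\int_K|u|\,|\nabla u|\,|\Phi|+\sum_{e\text{ interior}}\int_e|[u^2]|\,|\Phi\cdot n| .
\]
The first sum is at most $CAY(u)^{1/2}E(u)^{1/2}$, since $R$ is contained in a ridge. For the second sum, \eqref{adm} gives $|\Phi|\lesssim A/h$, and together with \eqref{star} it gives $\avg_e|\Phi\cdot n|\lesssim A/r_e$. Polynomials of degree at most $p$ satisfy $|e|\,\|q\|^2_{L^\infty(e)}\lesssim\|q\|_e^2$ on every simplex $e$. So \eqref{sq} and $\ell_e\le r_e$ yield
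\[
\int_e|[u^2]|\,|\Phi\cdot n|\lesssim A\Big(\frac{\ell_e}{r_e^2}\|u_e\|_e^2\Big)^{1/2}\Big(\frac1{\ell_e}\|[u]\|_e^2\Big)^{1/2}+\frac A{\ell_e}\|[u]\|_e^2 .
\]
Lemma~\ref{lem:trace} and summation over $e$ prove \eqref{ibp}.

Below we use the function $\chi(s)=\log(1+s^2/h^2)$. For $0<s\le1$ it satisfies
\begin{equation}\label{chi}
\frac{\chi'(s)}s\asymp\frac1{(s+h)^2},\qquad\chi(s)\lesssim\frac{Ls^2}{(s+h)^2}.
\end{equation}

\subsection*{Vertices}

Let $v$ be a vertex of $\Omega_i$ and $t=t_v=|x-v|$. Put $\nu(t)=\chi(t)/t^2$ if $d=2$, and $\nu(t)=(t+h)^{-2}$ if $d=3$. In both cases
\[
\nu(t)\lesssim\frac{L^{3-d}}{(t+h)^2},\qquad\Div\big(\nu(t)(x-v)\big)=d\,\nu+t\nu'\gtrsim\frac1{(t+h)^2}.
\]
Let $\eta$ be a smooth cut-off function with values in $[0,1]$ that depends only on the shape of $\Omega_i$. We take it equal to one near $v$, with a support that meets only faces containing $v$. The field $\Phi=\eta\,\nu(t)(x-v)$ is tangent to $\partial\Omega_i$.

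On a facet $e$, the number $m=|(x-v)\cdot n|$ is constant and $m\le t$. If $m=0$ there is no flux. Otherwise $|\Phi\cdot n|\lesssim L^{3-d}g(t)$ with $g(y)=m/\max\{y,m\}^2$, and $\int_0^\infty g=2$. By \eqref{avg}, $\Phi$ is admissible with constant $L^{3-d}$. Since $(t+h)^{-2}\le C\Div\Phi+CL^{3-d}$, we obtain from \eqref{ibp}
\begin{equation}\label{vertex}
\int_{\Omega_i}\frac{u^2}{(t_v+h)^2}\lesssim L^{3-d}Z .
\end{equation}
For $d=2$ this is \eqref{goal}.

\subsection*{An angular coordinate adapted to the mesh}

Let now $d=3$, and let $R$ be the common edge of the faces $F$ and $G$. The flux of a field that is radial about $R$ can exceed the bound we need by a logarithm. This happens on a long facet that has a short edge close to $R$ and is inclined to $R$. We remove this logarithm by modifying the angle around $R$.

The function $\tau=t_F+t_G$ is convex and $2$-Lipschitz, and $\tau\asymp t_R$ by \eqref{hoff}. Let $T=I\tau$. Then $T\ge\tau$ and $|\nabla T|\le2\gamma$. For $\sigma>0$ put $k_\sigma=\tau/(\tau+\sigma)$, and define
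\begin{equation}
\vartheta(x):=\frac{I(t_Fk_\sigma)(x)}{I(\tau k_\sigma)(x)}\bigg|_{\sigma=T(x)},\qquad x\in\overline\Omega_i\setminus R .
\end{equation}
The function $y\mapsto y^2/(y+\sigma)$ is convex and at most $y$. By Jensen's inequality, the denominator therefore lies between $T/2$ and $T$. So $\vartheta$ is continuous, is smooth on each $K\setminus R$, and takes values in $[0,1]$. It equals $0$ on $F\setminus R$ and $1$ on $G\setminus R$. We claim that
\begin{equation}\label{angle}
|\nabla\vartheta|\lesssim\frac1{t_R},\qquad\avg_e|\nabla_e\vartheta|\lesssim\frac1{\max_et_R}\quad\text{for every facet }e .
\end{equation}

Fix $c\in[0,1]$ and let $w=t_F-c\tau=(1-c)t_F-ct_G$. Then $w$ is $1$-Lipschitz, $|w|\le\tau$, and $\vartheta-c=I(wk_\sigma)/I(\tau k_\sigma)$ at $\sigma=T$. Direct differentiation gives
\begin{equation}\label{klip}
|\nabla(wk_\sigma)|+|\nabla(\tau k_\sigma)|\le7k_\sigma,\qquad|\partial_\sigma k_\sigma|\le k_\sigma/\sigma,\qquad k_\sigma\le\min\{1,\tau/\sigma\}.
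\end{equation}
By \eqref{mac}, the gradients of $I(wk_\sigma)$ and $I(\tau k_\sigma)$ at fixed $\sigma$ are bounded by $7\gamma$. For a unit vector $\xi$, the quotient and chain rules now give
\begin{equation}\label{quot}
|\partial_\xi\vartheta|\lesssim\frac{|\partial_\xi I(wk_\sigma)|}{T}+\frac{I(|w|k_\sigma)}{T^2}.
\end{equation}
On the right, the derivative is taken at fixed $\sigma$, and then $\sigma=T(x)$ is inserted. Since $I(|w|k_\sigma)\le T$, it follows that $|\nabla\vartheta|\lesssim1/T$. This proves the first part of \eqref{angle}.

Let $e$ have the vertices $a_1,a_2,a_3$, ordered so that the values $\tau_m=\tau(a_m)$ satisfy $\tau_1\le\tau_2\le\tau_3$. Then $\tau_3>0$. Choose $c=t_F(a_3)/\tau_3$, so that $w(a_3)=0$. Then $I(|w|k_\sigma)\le\tau_2$ on $e$. On the segment $a_1a_2$, convexity gives $\tau\le\tau_2$, and hence $k_\sigma\le\tau_2/\sigma$. By \eqref{klip}, the difference quotient of $wk_\sigma$ between $a_1$ and $a_2$ is at most $7\tau_2/\sigma$. For $m=1,2$,
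\[
|(wk_\sigma)(a_m)-(wk_\sigma)(a_3)|=|w(a_m)-w(a_3)|\,k_\sigma(a_m)\le|a_m-a_3|\,\tau_2/\sigma .
\]
Lemma~\ref{lem:geo}(b) gives $|\nabla_eI(wk_\sigma)|\lesssim\tau_2/\sigma$, and \eqref{quot} gives $|\nabla_e\vartheta|\lesssim\tau_2/T^2$ on $e$.

If $\tau_2=0$, the tangential gradient vanishes. Otherwise we take the geometric mean with the bound $1/T$ and obtain $|\nabla_e\vartheta|\lesssim\tau_2^{1/2}T^{-3/2}$. In barycentric coordinates on $e$ we have $T\ge b_2\tau_2+b_3\tau_3$. Therefore
\[
\avg_e|\nabla_e\vartheta|\lesssim\tau_2^{1/2}\int_0^1\!\!\int_0^\infty(b_2\tau_2+b_3\tau_3)^{-3/2}\,db_3\,db_2=\frac4{\tau_3}.
\]
Since $\tau_3\asymp\max_et_R$, this completes the proof of \eqref{angle}.

\subsection*{Edges}

Choose cylindrical coordinates $(s,\varphi,z)$ with unit vectors $\mathbf e_s,\mathbf e_\varphi,\mathbf e_z$, such that $R=\{s=0,\ 0\le z\le|R|\}$, $F\subset\{\varphi=0\}$ and $G\subset\{\varphi=\alpha\}$. Here $\alpha\in(0,2\pi)$ is the interior angle. Let $v$ and $v'$ be the endpoints of $R$, and put $q=\min\{t_v,t_{v'}\}$. For a small $c_0$ depending on the shape of $\Omega_i$, consider the double cone
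\[
\mathcal C=\{s\le c_0\min\{z,|R|-z\}\}.
\]
Inside $\mathcal C$, the subdomain coincides with the wedge $0<\varphi<\alpha$, its boundary lies in $F\cup G$, and $t_R=s$. Let $\eta$ be a Lipschitz function of $s/(c_0\min\{z,|R|-z\})$ with values in $[0,1]$. We take $\eta=1$ where this ratio lies in $[0,\frac12]$, and $\eta=0$ outside $\mathcal C$. Then $t_R\asymp q$ wherever $\eta<1$, and $|\nabla\eta|\lesssim1/q$.

On $\mathcal C\cap\Omega_i$ put $\psi=\chi(s)(\vartheta-\varphi/\alpha)$ and
\[
\Phi_0:=\frac{\chi(s)}{\alpha s}\,\mathbf e_s+\nabla\psi\times\mathbf e_z
=\chi(s)\,\nabla\vartheta\times\mathbf e_z+\chi'(s)\Big(\vartheta-\frac\varphi\alpha\Big)\mathbf e_s\times\mathbf e_z .
\]
Let $\Phi=\eta\Phi_0$, extended by zero. The field $\nabla\psi\times\mathbf e_z$ is divergence free, and its normal component on a plane involves only tangential derivatives of $\psi$. The function $\psi$ is continuous and vanishes on $F$ and $G$, and $\mathbf e_s$ is tangent to these two faces. The first expression for $\Phi_0$ thus shows that $\Phi\cdot n$ is continuous across facets and vanishes on $\partial\Omega_i$. It also shows that
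\[
\Div\Phi_0=\frac{\chi'(s)}{\alpha s}\asymp\frac1{(s+h)^2}.
\]

From the second expression, \eqref{chi} and \eqref{angle} we get
\[
|\Phi_0|\lesssim\frac{Ls}{(s+h)^2},\qquad|\Phi\cdot n|\lesssim L|\nabla_e\vartheta|+\frac1{t_R+h}\quad\text{on a facet }e .
\]
Both terms in the last bound have mean value at most $CL/\max_et_R$. For the first this is \eqref{angle}. For the second it is \eqref{avg} with $g(y)=1/(y+h)$. Hence $\Phi$ is admissible with constant $L$.

Finally, $s\asymp q$ on the support of $\nabla\eta$, so $|\nabla\eta\cdot\Phi_0|\lesssim L/(q+h)^2$. Since $t_R\asymp q$ wherever $\eta<1$, we have almost everywhere in $\Omega_i$
\[
\frac1{(t_R+h)^2}\le C\Div\Phi+\frac{CL}{(q+h)^2}.
\]
Multiply by $u^2$ and integrate. The first term is at most $CLZ$ by \eqref{ibp}. So is the second, by \eqref{vertex} with $d=3$, applied at $v$ and $v'$. This proves \eqref{goal}, and with it Lemma~\ref{lem:hardy}.\qed

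\end{document}
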